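\documentclass[10pt,a4paper,onecolumn]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of posterior propriety and finite moments for the differential entropy of the Gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ramos, Egbon, Ramos, Rodrigues and Louzada studied the entropy of the gamma distribution under the Jeffreys prior, two reference priors and a matching prior. They stated that, for $n\geq 2$ observations that are not all equal, each posterior is proper and gives the entropy a finite mean. We replace their eight arguments by one estimate, which bounds every posterior moment by a product of two elementary integrals. It needs no marginal posterior and no asymptotics of the gamma function. We also show that the estimate is sharp, and this corrects the original statement in one place: under the reference and matching priors, the posterior mean exists for $n\geq 3$ but not for $n=2$. All the other cases hold as stated.
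\end{abstract}

\section{Introduction}\label{sec:introduction}

The differential entropy $H=\mathbb{E}(-\log f(X))$ describes the uncertainty of a random variable $X$ with density $f$. When $f$ has unknown parameters, a natural Bayes estimate of $H$ is its posterior mean. Objective priors usually have infinite mass, so two things must be verified before this estimate is used: that the posterior can be normalized, and that $H$ is integrable with respect to it.

We consider these questions for the gamma density with shape $\alpha>0$ and rate $\beta>0$,
\begin{equation}\label{pdf}
f(x\,|\,\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\qquad x>0.
\end{equation}
Noninformative priors for this model were studied by R.~B.~Miller \cite{miller1980} and by Sun and Ye \cite{sun1996}. Criteria that deduce posterior propriety and finiteness of moments from the limiting behavior of the prior can be found in \cite{ramos2021} and, for a larger family, in \cite{ramos2023}.

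The entropy was treated by Ramos, Egbon, Ramos, Rodrigues and Louzada \cite{source}. Their main result, Theorems 3.3--3.10 of that paper, asserts that four objective priors lead to a proper posterior and a finite posterior mean of $H$ whenever $n\geq2$ and the observations are not all equal. The proof integrates out $H$, which produces the ratio $\Gamma(n\alpha)/\Gamma(\alpha)^n$ and, for the mean, further digamma terms. The remaining integral is split at $\alpha=1$. Its two ends are handled with a comparison proposition, Stirling-type asymptotics quoted from earlier work such as \cite{ramos2017}, and a sequence of limit computations.

In this paper we bound the joint density pointwise instead. Three short inequalities, for the likelihood, the trigamma function and the entropy, settle all four priors and all moments at once. Two of the ingredients come from earlier work. The likelihood is written in the standard mean--shape form, as in J.~W.~Miller \cite[Eq.~(5.1)]{miller2019}. Proving propriety by bounding a likelihood by the exponential of a negative multiple of a norm is the method of Michalak and Morris \cite{michalak2016}; here the multiple is proportional to the shape. Apart from elementary calculus and integration theory, the only fact we quote is the series \cite[6.4.10]{abramowitz}
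\begin{equation}\label{series}
\psi'(z)=\sum_{m=0}^\infty\frac{1}{(z+m)^2},\qquad z>0,
\end{equation}
where $\psi=\Gamma'/\Gamma$ is the digamma function.

One case of the result in \cite{source} is false: for $n=2$, the posterior mean does not exist under the reference and matching priors. We disprove that case and prove all the others under the original hypotheses.

The rest of the text has four parts. Section \ref{sec:likelihood} expresses the likelihood and the entropy through the shape and the log-mean. Section \ref{sec:bayes} states the inequalities, the priors and the theorems. Section \ref{sec:final} discusses the correction, and Section \ref{sec:app} contains the proofs.

\section{Likelihood and entropy}\label{sec:likelihood}

As in \cite{source}, we assume throughout that the observations $x_1,\ldots,x_n$ are positive and not all equal, so that $n\geq 2$. We use the parameters
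\begin{equation*}
W=\alpha\in(0,\infty)\quad\mbox{ and }\quad M=\log(\alpha/\beta)\in\mathbb{R}.
\end{equation*}
The entropy of (\ref{pdf}) is $H=\alpha-\log\beta+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha)$, that is,
\begin{equation}\label{entropy}
H=M+h(W),\qquad h(W)=W-\log W+\log\Gamma(W)+(1-W)\psi(W).
\end{equation}
Substituting $\beta=We^{-M}$ in (\ref{pdf}) and dropping the constant $\prod_i x_i^{-1}$ gives the likelihood
\begin{equation}\label{lik}
L(W,M)=k(W)^n e^{-WT(M)},
\end{equation}
where
\begin{equation*}
k(W)=\frac{W^We^{-W}}{\Gamma(W)}\quad\mbox{ and }\quad
T(M)=\sum_{i=1}^n\left(x_ie^{-M}-1-\log\left(x_ie^{-M}\right)\right).
\end{equation*}

\section{Bayesian Inference}\label{sec:bayes}

Each of the four priors has the form $p_j(\alpha)\,d\alpha\,d\beta/\beta$. For fixed $W$, the quantities $-\log\beta$, $M$ and $H$ differ by constants. Hence this measure is $p_j(W)\,dW\,dM$ in our coordinates, and it is $p_j(W)\,dW\,dH$ in those of \cite{source}. The posterior is\footnote{Two of the displayed posteriors in \cite{source} have $H$ in exponents where the likelihood has $W$. These are misprints, and the proofs in that paper use the prior times the likelihood, as we do.}
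\begin{equation}\label{post}
\pi_j(W,M\,|\,\boldsymbol{x})\propto p_j(W)L(W,M).
\end{equation}
For real $r\geq0$, with the convention $|H|^0=1$, let
\begin{equation*}
I_j(r)=\int_0^\infty\int_{-\infty}^\infty |H|^r\,p_j(W)L(W,M)\,dM\,dW\in(0,\infty].
\end{equation*}
The posterior is proper when $I_j(0)<\infty$, and in that case $E_j[\,|H|^r\,|\,\boldsymbol{x}]=I_j(r)/I_j(0)$.

Both the entropy and the priors are controlled by the single function
\begin{equation*}
\rho(W)=W^2\psi'(W)-W.
\end{equation*}

\begin{proposition}\label{prop}
There is a constant $c>0$, depending only on the data, such that for all $W>0$ and $M\in\mathbb{R}$,
\begin{gather}
L(W,M)\leq W^n e^{-cW(1+|M|)},\label{boundL}\\
\max(0,1-W)<\rho(W)<1,\label{boundrho}\\
W|H|\leq 1+W^2+W|M|.\label{boundH}
\end{gather}
\end{proposition}
\begin{proof} See Appendix \ref{app:prop}.
\end{proof}

\subsection{Jeffreys prior}

Jeffreys' rule \cite{jeffreys1946} gives
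\begin{equation*}
p_1(W)=\sqrt{W\psi'(W)-1}=W^{-1/2}\sqrt{\rho(W)}.
\end{equation*}

\subsection{Reference priors}

The two reference priors \cite{bernardo1979} used in \cite{source}, with $\beta$ and with $\alpha$ as the parameter of interest, are respectively
\begin{align*}
p_2(W)&=\sqrt{\psi'(W)}=W^{-1}\sqrt{\rho(W)+W},\\
p_3(W)&=\sqrt{\frac{W\psi'(W)-1}{W}}=W^{-1}\sqrt{\rho(W)}.
\end{align*}

\subsection{Matching prior}

The matching prior \cite{tibshirani1989,sun1996} used in \cite{source} is
\begin{equation*}
p_4(W)=\frac{W\psi'(W)-1}{\sqrt{W}}=W^{-3/2}\rho(W).
\end{equation*}

\subsection{Posterior propriety and moments}

Let $(a_1,a_2,a_3,a_4)=(\frac12,1,1,\frac32)$. Since $0<\rho<1$, the formulas above show that
\begin{equation}\label{boundp}
0<p_j(W)\leq (1+W)\,W^{-a_j},\qquad j=1,\ldots,4.
\end{equation}

\begin{theorem}\label{main}
If $0\leq r<n-a_j$, then $I_j(r)<\infty$. In particular:
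\begin{enumerate}
\item[(i)] the four posteriors (\ref{post}) are proper for all $n\geq2$;
\item[(ii)] the posterior mean of $H$ is finite for all $n\geq2$ under the Jeffreys prior, and for all $n\geq3$ under the reference and matching priors.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}.
\end{proof}

The next theorem is not needed for Theorem \ref{main}. It shows that no case can be added to it. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

\begin{theorem}\label{sharp}
If $r\geq n-a_j$, then $E_j[(H^+)^r\,|\,\boldsymbol{x}]=E_j[(H^-)^r\,|\,\boldsymbol{x}]=\infty$. In particular, for $n=2$ and any $x_1\neq x_2$, the posterior mean of $H$ does not exist under the reference and matching priors.
\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}.
\end{proof}

\section{Final Remarks}\label{sec:final}

Together, the two theorems say that the entropy has a finite posterior absolute moment of order $r\geq0$ if and only if $r<n-a_j$. Table \ref{tab} lists the cases $r=0,1,2$.

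\begin{table}[!h]
\centering
\caption{Necessary and sufficient sample sizes, for data that are not all equal.}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
Prior & Proper posterior & Finite mean of $H$ & Finite variance of $H$\\
\hline
Jeffreys & $n\geq2$ & $n\geq2$ & $n\geq3$\\
Reference (both) & $n\geq2$ & $n\geq3$ & $n\geq4$\\
Matching & $n\geq2$ & $n\geq3$ & $n\geq4$\\
\hline
\end{tabular}
\end{table}

Thus Theorems 3.3, 3.4, 3.5, 3.7 and 3.9 of \cite{source} hold as stated, while Theorems 3.6, 3.8 and 3.10 require $n\geq3$. The proofs of Theorems 3.6 and 3.10 treat $\int_0^1W^{n-3}dW$ and $\int_0^1W^{n-7/2}dW$ as finite, which fails for $n=2$, and Theorem 3.8 is deduced from Theorem 3.6. The simulations and applications in \cite{source} use larger samples and are not affected by the correction.

The proof of Theorem \ref{main} uses the prior only through (\ref{boundp}). It therefore gives the same conclusion, for $0\leq r<n-a$, under any prior $p(\alpha)/\beta$ with $0<p(\alpha)\leq C\alpha^{-a}(1+\alpha)^b$ for some constants $a$, $b$ and $C$.

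\section{Appendices}\label{sec:app}

The first two subsections form the complete proof of the main theorem. The third proves the converse.

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
\emph{The likelihood.} Since $\Gamma(W)\geq e^{-W}\int_0^Ws^{W-1}ds=W^{W-1}e^{-W}$, we have $k(W)\leq W$. Also $T(M)>0$, because $y-1-\log y$ is nonnegative and vanishes only at $y=1$, and the $x_i$ are not all equal. So $T(M)/(1+|M|)$ is continuous and positive, and it tends to $n$ as $M\to\infty$ and to $\infty$ as $M\to-\infty$. Its infimum $c$ is therefore positive, and (\ref{boundL}) follows from (\ref{lik}).

\emph{The trigamma function.} Comparing the series (\ref{series}) with $\int_W^\infty s^{-2}ds$ gives the classical bounds $W^{-1}<\psi'(W)<W^{-1}+W^{-2}$, and its first term gives $\psi'(W)>W^{-2}$. These are the inequalities (\ref{boundrho}).

\emph{The entropy.} From (\ref{entropy}), $h(1)=1$ and
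\begin{equation}\label{hprime}
h'(W)=1-\frac1W+(1-W)\psi'(W)=\frac{1-W}{W^2}\,\rho(W).
\end{equation}
As $0<\rho<1$, for $W$ on either side of $1$ we obtain
\begin{equation}\label{hbound}
0\leq 1-h(W)\leq\int_1^W\frac{s-1}{s^2}\,ds=\log W+\frac1W-1.
\end{equation}
Hence $|h(W)|\leq\log W+1/W\leq W+1/W$, and (\ref{boundH}) follows from $H=M+h(W)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

\begin{proof}
Put $u=WM$, so that $dM=du/W$. By (\ref{boundH}), $|H|\leq W^{-1}(1+W)^2(1+|u|)$. Combining this with (\ref{boundL}) and (\ref{boundp}) gives
\begin{equation}\label{product}
I_j(r)\leq\int_0^\infty W^{n-a_j-r-1}(1+W)^{2r+1}e^{-cW}\,dW\;\int_{-\infty}^\infty(1+|u|)^re^{-c|u|}\,du,
\end{equation}
which is finite when $n-a_j-r>0$. The choices $r=0$ and $r=1$ give (i) and (ii).
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}\label{app:sharp}

\begin{proof}
Note that $r\geq n-a_j>0$. For $0<W<1$, (\ref{hprime}) and the bound $\rho(s)>1-s$ give
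\begin{equation*}
1-h(W)\geq\int_W^1\frac{1-2s}{s^2}\,ds=2\log W+\frac1W-1.
\end{equation*}
Together with (\ref{hbound}), this shows that $Wh(W)\to-1$ as $W\to0^+$. Moreover, $\rho(W)\to1$ by (\ref{boundrho}). Now fix $u\neq0$, put $M=u/W$ and let $W\to0^+$. Then
\begin{equation*}
WH\to u-1,\qquad W^{a_j}p_j(W)\to1,\qquad \frac{k(W)}{W}=\frac{W^We^{-W}}{\Gamma(W+1)}\to1,
\end{equation*}
and
\begin{equation*}
WT(u/W)=nu+We^{-u/W}\sum_{i=1}^nx_i-W\sum_{i=1}^n(1+\log x_i)\to
\begin{cases}nu,&u>0,\\ \infty,&u<0.\end{cases}
\end{equation*}
Let $F_\pm(W)=\int_{-\infty}^\infty(H^\pm)^rp_j(W)L(W,M)\,dM$. The substitution $u=WM$ yields
\begin{equation*}
\frac{F_\pm(W)}{W^{n-a_j-r-1}}
=W^{a_j}p_j(W)\left(\frac{k(W)}{W}\right)^n\int_{-\infty}^\infty\left((WH)^\pm\right)^re^{-WT(u/W)}\,du.
\end{equation*}
For $W\leq1$ the integrand is at most $(2+|u|)^re^{-c|u|}$, by (\ref{boundH}) and the bound $T(M)\geq c(1+|M|)$ from Appendix \ref{app:prop}. By dominated convergence,
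\begin{equation}\label{limit}
\lim_{W\to0^+}\frac{F_\pm(W)}{W^{n-a_j-r-1}}=\int_0^\infty\left((u-1)^\pm\right)^re^{-nu}\,du>0.
\end{equation}
Since $n-a_j-r-1\leq-1$, neither $F_+$ nor $F_-$ is integrable near $0$. As $I_j(0)<\infty$ by Theorem \ref{main}, both posterior expectations are infinite. The last assertion is the case $n=2$, $r=1$, $a_j\geq1$.
\end{proof}

Reading the mean as an iterated integral, with $H$ integrated first as in \cite{source}, does not make it finite. For $n=2$, $r=1$ and $j=2,3,4$, (\ref{limit}) gives
\begin{equation*}
\lim_{W\to0^+}W^{a_j}\left(F_+(W)-F_-(W)\right)=\int_0^\infty(u-1)e^{-2u}\,du=-\frac14.
\end{equation*}
Away from $W=0$ the integral converges absolutely, by the bound used in (\ref{product}). Since $a_j\geq1$, the iterated integral equals $-\infty$.

\end{document}
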